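# AN EXACT CONVERGENCE CRITERION FOR FIXED POINT-POLICY ITERATION WITH CYCLIC OR LAGGED REGULAR SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point-policy iteration solves discretized Hamilton-Jacobi-Bellman (HJB) equations by splitting each policy matrix as $A(Q)-B(Q)$. Huang, Forsyth and Labahn gave two norm bounds as a sufficient condition for its convergence. For regular splittings of M matrices over compact control sets, we replace both bounds by one weaker spectral condition and prove a geometric rate. We then obtain a converse. If the splitting is cyclic, as in the standard treatment of two-regime models, the iteration converges for all data, initial iterates and choices of maximizers if and only if every mixed matrix $A(P)-B(Q)$ is an M matrix. The same criterion is exact for every regular splitting if the explicit term is lagged by one step. With neither cyclicity nor a lag, deciding convergence is coNP-hard. As an application, we find the exact scaling threshold for the direct control formulation of American options with two regimes, or with a birth-death chain of regimes.

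**Key words.** HJB equation, fixed point-policy iteration, regular splitting, M matrix, joint spectral radius, regime switching

**AMS subject classifications.** 65M12, 65H10, 93C20

## 1. Introduction.

Many valuation problems in finance lead to HJB equations. After an implicit, monotone discretization, each timestep requires the solution of a system

$$\max_{Q\in Z}\big\{-A(Q)V+B(Q)V+C(Q)\big\}=0. \tag{1.1}$$

Typically $A(Q)$ contains the local terms and is cheap to invert, while $B(Q)\ge0$ contains a jump integral or the coupling between regimes. Policy iteration [5, 1] must invert $A(Q)-B(Q)$. The fixed point-policy iteration of Huang, Forsyth and Labahn [13], which extends a scheme in [9], inverts only $A(Q)$.

The main theorem of [13, Theorem 3.4] asserts convergence from any initial iterate if the coefficients and $A(Q)^{-1}$ are bounded, $A(Q)$ and $A(Q)-B(Q)$ are M matrices, and the successive controls satisfy

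$$\|A(Q^k)^{-1}B(Q^{k-1})\|_\infty\le C_1,\qquad \|A(Q^k)^{-1}B(Q^k)\|_\infty\le C_1,\qquad C_1<1. \tag{1.2}$$

It gives no rate. The first bound involves two different controls. In the direct control formulation of an American option it restricts a scaling factor that has no effect on the solution. Whether any such restriction is needed is not settled in [13].

We show that the decisive quantity is

$$\rho_\times=\max_{P,Q\in Z}\rho\big(A(P)^{-1}B(Q)\big), \tag{1.3}$$

where $\rho$ is the spectral radius. Call an iteration *globally convergent* if it converges for all data $C$, all starting vectors and all choices of maximizing controls. Assume that the control sets are compact, that $A(Q)$ and $A(Q)-B(Q)$ are M matrices, and that $B(Q)\ge0$. Our results are the following.

- For cyclic splittings, fixed point-policy iteration is globally convergent **if and only if** $\rho_\times<1$. For arbitrary splittings, the same equivalence holds for the iteration in which $B$ acts on the preceding iterate. For finite control sets the criterion is a linear program (Theorem 4.3).
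- For arbitrary splittings, both bounds in (1.2) can be replaced by $\hat\rho<1$, where $\hat\rho\le\rho_\times$ is a joint spectral radius. Convergence is then geometric, with constants independent of the data (Theorem 3.3). Local convergence needs no further condition (Theorem 3.4).
- For arbitrary splittings, deciding global convergence of the unlagged iteration is coNP-hard. Hence no polynomial time criterion covers all cases unless P = NP (Theorem 5.1).
- For American options under regime switching, $\rho_\times$ is the spectral radius of an explicit matrix with one row per regime. This gives the exact scaling threshold when the transition graph is cyclic, for example bipartite (Theorem 6.3).

We also show that a sign condition on $B$, which is used in the proof in [13] but is absent from the statement, cannot be omitted (Section 7.2). Numbered references to [13] are to its version of November 1, 2011.

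The scheme has been compared with other methods in [12], and algorithms of the same type for impulse control problems and games are analyzed in [19]. Those works give sufficient conditions. For discounted Markov decision problems, modified policy iteration [14] converges geometrically from any start [3, 11], but there the implicit matrix is the identity, so that mixed matrices play no role. We know of no earlier necessary condition for the scheme of [13]. Our converse is in the spirit of the Chazan-Miranker theorem for chaotic linear relaxation [7] and of the cycling examples for asynchronous policy iteration in [18].

## 2. Iterative Methods for the Algebraic Equations.

### 2.1. Preliminaries.

Inequalities, maxima and minima of vectors are componentwise, and $x>0$ means that every component is positive. We write $\mathbf e=(1,\dots,1)'$, $x^\pm=\max(\pm x,0)$ and $\mathbb A=A-B$. For $w>0$ let $\|x\|_w=\max_\ell|x_\ell|/w_\ell$. A matrix $T\ge0$ has $\|T\|_w\le\beta$ exactly when $Tw\le\beta w$.

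The following is assumed throughout.

**ASSUMPTION 2.1.** *The control set is a product $Z=Z_1\times\dots\times Z_N$ of nonempty compact metric spaces. Row $\ell$ of the $N\times N$ matrices $A(Q),B(Q)$ and of the vector $C(Q)$ is a continuous function of $Q_\ell$ alone.*

We call $(A,B)$ the *splitting* and $C$ the *data*.

**REMARK 2.1 (Discontinuous Coefficients).** Bounded discontinuous coefficients are covered by taking as $Z_\ell$ the closure of the set of possible $\ell$th rows of $(A,B,C)$. This closure contains the rows of the upper semicontinuous envelopes used in [13]. Our hypotheses are then imposed on the closure.

A *Z matrix* has nonpositive offdiagonal entries. An *M matrix* is a nonsingular Z matrix with nonnegative inverse. If $M$ is a Z matrix with diagonal entries at most $\bar a$, then $\mu(M)=\bar a-\rho(\bar aI-M)$ is its smallest real eigenvalue, and $\mu$ is continuous. We use these standard facts [2, 17].

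- **(M1)** A Z matrix $M$ is an M matrix if and only if $\mu(M)>0$, and if and only if $Mw>0$ for some $w>0$. In that case $M^{-1}\ge I/\bar a$.
- **(M2)** If $A$ is an M matrix, $B\ge0$ and $\beta>0$, then $\beta A-B$ is an M matrix if and only if $\rho(A^{-1}B)<\beta$.

### 2.2. Fixed Point-Policy Iteration.

Set

$$F(V,W)=\max_{Q\in Z}\big\{-A(Q)V+B(Q)W+C(Q)\big\},$$

so that (1.1) reads $F(V,V)=0$. A control attaining this maximum in every row is a *maximizer at $(V,W)$*.

> **Algorithm 2.1** Fixed Point-Policy Iteration [13]
>
> Given $V^0$, for $k=0,1,2,\dots$
>
> 1. Choose a maximizer $Q^k$ at $(V^k,V^k)$.
> 2. Solve $A(Q^k)V^{k+1}=B(Q^k)V^k+C(Q^k)$.

### 2.3. Lagged Iteration.

Since the explicit term is often the expensive one, it may be evaluated at an older iterate. A *schedule* is a nondecreasing sequence of integers with $-1\le\sigma(k)\le k$ and $\sigma(k)\to\infty$.

> **Algorithm 2.2** Lagged Fixed Point-Policy Iteration
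>
> Given $V^{-1},V^0$ and a schedule $\sigma$, for $k=0,1,2,\dots$
>
> 1. Set $W^k=V^{\sigma(k)}$ and choose a maximizer $Q^k$ at $(V^k,W^k)$.
> 2. Solve $A(Q^k)V^{k+1}=B(Q^k)W^k+C(Q^k)$.

The schedule $\sigma(k)=k$ gives Algorithm 2.1. Holding $\sigma$ constant for several steps gives a truncated form of local policy iteration [12, 16]. The *one-step lag* $\sigma(k)=k-1$ lets the jump integral be computed concurrently with the linear solve.

An algorithm is *globally convergent* for a splitting if $V^k$ tends to a solution of (1.1) for all data, all starting vectors and all choices of maximizers.

Write $A_k=A(Q^k)$, and similarly $B_k$, $\mathbb A_k$. Let $D^k=V^{k+1}-V^k$. Comparing $Q^k$ with $Q^{k-1}$ gives, for $k\ge1$,

$$A_kD^k=F(V^k,W^k)\ge-A_{k-1}V^k+B_{k-1}W^k+C(Q^{k-1})=B_{k-1}(W^k-W^{k-1}). \tag{2.1}$$

For $\sigma(k)=k$ this is inequality (3.9) of [13].

## 3. Convergence and Rates.

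**CONDITION 3.1 (Regular Splitting).** *For every $Q\in Z$,*

*(i) $A(Q)$ and $\mathbb A(Q)$ are M matrices;*

*(ii) $B(Q)\ge0$.*

Some results need only the following consequence of Condition 3.1 in place of (ii):

*(ii′) $A(P)^{-1}B(Q)\ge0$ for all $P,Q\in Z$.*

In addition to $\rho_\times$ we use

$$\rho_0=\max_Q\rho\big(A(Q)^{-1}B(Q)\big),\qquad \hat\rho=\lim_{k\to\infty}\ \max_{Q^1,\dots,Q^k\in Z}\big\|B(Q^k)A(Q^k)^{-1}\cdots B(Q^1)A(Q^1)^{-1}\big\|^{1/k}.$$

The second is a joint spectral radius [15] and does not depend on the norm. Under Condition 3.1, (M2) and compactness give $\rho_0<1$.

A set of matrices is a *product family* if its rows can be chosen independently. The first lemma belongs to the known Perron-Frobenius theory of such families (see [4, 6] and their references). We include a proof in the form we need.

**LEMMA 3.1 (Product Families).** *Let $\mathcal M$ be a compact product family of Z matrices, and let $\mu_0=\min_{M\in\mathcal M}\mu(M)$.*

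*(a) There is $d\ge0$, $d\ne0$, with $\min_{M\in\mathcal M}Md=\mu_0d$.*

*(b) If all members of $\mathcal M$ are M matrices, there is $w>0$ with $Mw>0$ for all $M\in\mathcal M$.*

*Proof.* Let $\bar a$ bound all diagonal entries. For $0<\epsilon\le1$ put $G_\epsilon(x)=\max_M(\bar aI-M)x+\epsilon\mathbf e$. By Brouwer's theorem, $x\mapsto G_\epsilon(x)/\|G_\epsilon(x)\|_1$ has a fixed point $x_\epsilon>0$ in the unit simplex. Thus

$$\min_MMx_\epsilon=\lambda_\epsilon x_\epsilon+\epsilon\mathbf e,\qquad \lambda_\epsilon=\bar a-\|G_\epsilon(x_\epsilon)\|_1.$$

By (M1), applied to each $M-\lambda_\epsilon I$, we have $\lambda_\epsilon<\mu_0$. Along some sequence $\epsilon\to0$ we have $(x_\epsilon,\lambda_\epsilon)\to(d,\lambda)$, with $\min_MMd=\lambda d$ and $\lambda\le\mu_0$. The minimizing rows form a member of $\mathcal M$ with eigenvalue $\lambda$, so $\lambda=\mu_0$. This proves (a).

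In case (b) we have $\mu_0>0$. Hence some $\lambda_\epsilon$ is positive, and we take $w=x_\epsilon$. ∎

Under Condition 3.1 it follows that

$$\rho_0\le\hat\rho\le\rho_\times. \tag{3.1}$$

Constant sequences of controls give the first inequality. For the second, let $\beta>\rho_\times$. By (M2) and Lemma 3.1(b), applied to $\{\beta A(P)-B(Q)\}$, there is $w>0$ with $\|A(P)^{-1}B(Q)\|_w\le\beta$ for all $P,Q$. Regrouping the factors in the definition of $\hat\rho$ gives $\hat\rho\le\beta$.

The next lemma shows that only downward steps can prevent convergence.

**LEMMA 3.2 (One-Sided Error Estimate).** *Assume (i) and (ii′). Then (1.1) has a unique solution $V^*$. There are $w>0$, $\gamma\in(0,1)$ and $\kappa\ge0$, depending only on the splitting, such that $\|A(Q)^{-1}B(Q)\|_w\le\gamma$ for all $Q$, and every run of Algorithm 2.1 satisfies*

$$\|V^{k+1}-V^*\|_w\le\gamma\|V^k-V^*\|_w+\kappa\|(D^k)^-\|_w. \tag{3.2}$$

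*Proof.* Let $\bar a$ bound the diagonal entries of all $A(Q)$ and $\mathbb A(Q)$. Lemma 3.1(b) and compactness give $w>0$ and $\gamma\in(0,1)$ with $\mathbb A(Q)w\ge\bar a(1-\gamma)w$ for all $Q$. Each $I-\mathbb A(Q)/\bar a$ is then nonnegative, with $w$-norm at most $\gamma$. Hence $V\mapsto V+F(V,V)/\bar a$ is a contraction, which proves existence and uniqueness. By (M1),

$$0\le A(Q)^{-1}B(Q)w=w-A(Q)^{-1}\mathbb A(Q)w\le w-\mathbb A(Q)w/\bar a\le\gamma w.$$

Let $E^k=V^*-V^k$, and let $Q^*$ be any maximizer at $(V^*,V^*)$. Since $C(Q^*)=\mathbb A(Q^*)V^*$ and $C(Q^k)\le\mathbb A_kV^*$,

$$\mathbb A(Q^*)E^k\le F(V^k,V^k)=A_kD^k\le\mathbb A_kE^k. \tag{3.3}$$

The right inequality gives

$$E^{k+1}=E^k-D^k\ge A_k^{-1}B_kE^k\ge-\gamma\|E^k\|_w\,w.$$

Put $\kappa=\max_Q\|I-A(Q)/\bar a\|_w$. Since $I-A_k/\bar a\ge0$, the left inequality gives

$$D^k=A_kD^k/\bar a+(I-A_k/\bar a)D^k\ge\mathbb A(Q^*)E^k/\bar a-\kappa\|(D^k)^-\|_w\,w.$$

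Therefore $E^{k+1}\le\big(\gamma\|E^k\|_w+\kappa\|(D^k)^-\|_w\big)w$, and (3.2) follows. ∎

**THEOREM 3.3 (Geometric Convergence).** *Assume (i), (ii′) and $\hat\rho<1$. There are constants $K_0$ and $\vartheta<1$, depending only on the splitting, such that every run of Algorithm 2.1 satisfies*

$$\|V^k-V^*\|_\infty\le K_0\,\vartheta^k\,\|V^0-V^*\|_\infty.$$

*Proof.* By (2.1), $D^k\ge A_k^{-1}B_{k-1}D^{k-1}$. By (ii′) this inequality can be iterated, so

$$D^k\ge A_k^{-1}(B_{k-1}A_{k-1}^{-1})\cdots(B_0A_0^{-1})F(V^0,V^0). \tag{3.4}$$

Fix $\beta\in(\hat\rho,1)$. By (3.3) and (3.4), $\|(D^k)^-\|_w\le K_1\beta^k\|E^0\|_w$ for $k\ge0$, where $K_1$ depends only on $\beta$ and the splitting. Now (3.2) yields

$$\|E^k\|_w\le\big(\gamma^k+\kappa K_1k\max(\beta,\gamma)^{k-1}\big)\|E^0\|_w.$$

Any $\vartheta\in(\max(\beta,\gamma),1)$ will do. ∎

**REMARK 3.1 (Previous Work).** The passage from (3.10) to (3.12) in [13] iterates the same inequality and so also relies on (ii′). Given (ii′), the first bound of (1.2), imposed on all pairs of controls, implies $\hat\rho\le C_1$. If it is imposed only along one run, (3.4) and (3.2) still give geometric convergence of that run. The second bound is never needed.

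The gain is more than a change of norm. For $N=1$ and $(A,B)\in\{(1,0),(4,2)\}$ we have $\hat\rho=1/2$, while $\max_{P,Q}\|A(P)^{-1}B(Q)\|=\rho_\times=2$.

The factor $\gamma$ may approach one as the mesh is refined. The asymptotic rate is better. The following argument is the usual local analysis of an inexact semismooth Newton method (compare [11]), carried out in a norm supplied by Lemma 3.1.

**THEOREM 3.4 (Local Rate).** *Assume Condition 3.1 and fix the data. Let $Z^*$ be the set of maximizers at $(V^*,V^*)$, and let $\rho_*=\max_{Q\in Z^*}\rho(A(Q)^{-1}B(Q))$. Algorithm 2.1 converges whenever $V^0$ is close enough to $V^*$, and every run that tends to $V^*$ satisfies*

$$\limsup_{k\to\infty}\|V^k-V^*\|_\infty^{1/k}\le\rho_*\le\rho_0<1.$$

*Proof.* Let $\rho_*<\beta<1$. The set $Z^*$ is a compact product, so (M2) and Lemma 3.1(b) give $w>0$ with $\|A(Q)^{-1}B(Q)\|_w\le\beta$ on $Z^*$. By compactness and continuity, the distance from $Q^k$ to $Z^*$ tends to zero as $E^k\to0$, uniformly in the choice of maximizer. Take $Q^*\in Z^*$ nearest to $Q^k$. Then (3.3) gives $A_kD^k=\mathbb A(Q^*)E^k+o(\|E^k\|)$, whence

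$$E^{k+1}=A(Q^*)^{-1}B(Q^*)E^k+o(\|E^k\|).$$

Thus $\|E^{k+1}\|_w\le(\beta+o(1))\|E^k\|_w$ as $E^k\to0$. This gives local convergence, and letting $\beta\downarrow\rho_*$ gives the rate. ∎

## 4. Necessary and Sufficient Conditions.

**DEFINITION 4.1 (Cyclic Splitting).** *A splitting is cyclic if the indices can be partitioned into $p\ge2$ sets $I_j$, $j\in\mathbb Z/p\mathbb Z$, such that for every $Q$ and $\ell\in I_j$, row $\ell$ of $A(Q)$ is supported in $I_j$ and row $\ell$ of $B(Q)$ is supported in $I_{j-1}$.*

This is the classical $p$-cyclic structure [17]. It arises when $B$ couples two regimes, and in the point and line Jacobi splittings of a five-point stencil on a rectangular grid.

We first show that $\rho_\times\ge1$ produces an interlacing pair of controls. We then choose the data so that the iteration alternates between them.

**LEMMA 4.1 (Interlacing Controls).** *Assume Condition 3.1 and $\rho_\times\ge1$. There are $d\ge0$, $d\ne0$, and $P,Q\in Z$ such that*

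$$B(P)d\le A(P)d\le B(Q)d\le A(Q)d. \tag{4.1}$$

*If $\rho_\times>1$, they can be chosen so that all three inequalities are strict in every row where $P_\ell\ne Q_\ell$.*

*Proof.* For $t\in[0,1]$ consider the compact product family of Z matrices

$$\mathcal M_t=\big\{(1-t)\mathbb A(R)+t\big(A(P)-B(Q)\big):\ P,Q,R\in Z\big\}.$$

The function $\mu_0(t)=\min_{M\in\mathcal M_t}\mu(M)$ is continuous. We have $\mu_0(0)>0$ by (i), and $\mu_0(1)\le0$ by (M2).

If $\rho_\times>1$, then $\mu_0(1)<0$. Otherwise all $A(P)+\epsilon I-B(Q)$ with $\epsilon>0$ would be M matrices, so that $\rho((A(P)+\epsilon I)^{-1}B(Q))<1$, and $\epsilon\to0$ would give $\rho_\times\le1$.

Hence $\mu_0(t)=0$ for some $t\in(0,1]$, with $t<1$ if $\rho_\times>1$. Lemma 3.1(a) gives $d\ge0$, $d\ne0$, with

$$(1-t)h+tf=0,\qquad h=\min_R\mathbb A(R)d,\qquad f=\min_{P,Q}\big(A(P)-B(Q)\big)d.$$

Since $f\le h$, we obtain $f\le0\le h$.

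If $h_\ell=0$, let $P_\ell=Q_\ell$ attain $h_\ell$. Row $\ell$ of (4.1) then holds with equality throughout. If $h_\ell>0$, let $(P_\ell,Q_\ell)$ attain $f_\ell$. The outer inequalities are then strict because $h_\ell>0$, and the middle one holds because $f_\ell\le0$. When $t<1$ it is also strict, since $f_\ell=-(1-t)h_\ell/t<0$. ∎

**LEMMA 4.2 (Cycling Data).** *Let $d,P,Q$ be as in Lemma 4.1. There are data $C$ for which $Q$ is a maximizer at $(0,0)$ and at $(-d,0)$, and $P$ is a maximizer at $(0,-d)$. With these controls, one step of Algorithm 2.2 maps $(V^k,W^k)$ to $V^{k+1}$ as follows:*

$$(0,0)\mapsto0,\qquad(-d,0)\mapsto0,\qquad(0,-d)\mapsto-d. \tag{4.2}$$

*If $\rho_\times>1$, the three maximizers are unique.*

*Proof.* Fix $\ell$. For $x\in Z_\ell$, let $a(x)$ and $b(x)$ be the $\ell$th components of $Ad$ and $Bd$ under the control $x$. By (4.1), $b(P_\ell)\le a(P_\ell)\le b(Q_\ell)\le a(Q_\ell)$. Define the continuous function

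$$C_\ell(x)=\min\big\{0,\ a(Q_\ell)-a(x),\ b(x)-a(P_\ell)\big\}-\operatorname{dist}\big(x,\{P_\ell,Q_\ell\}\big).$$

Then $C_\ell(Q_\ell)=0$ and $C_\ell(P_\ell)=b(P_\ell)-a(P_\ell)$. Row $\ell$ of the objective behaves as follows.

| $(V,W)$ | objective | upper bound | value at $P_\ell$ | value at $Q_\ell$ |
|---|---|---|---|---|
| $(0,0)$ | $C_\ell(x)$ | $0$ | $b(P_\ell)-a(P_\ell)$ | $0$ |
| $(-d,0)$ | $a(x)+C_\ell(x)$ | $a(Q_\ell)$ | $b(P_\ell)$ | $a(Q_\ell)$ |
| $(0,-d)$ | $-b(x)+C_\ell(x)$ | $-a(P_\ell)$ | $-a(P_\ell)$ | $-b(Q_\ell)$ |

The upper bounds are strict for $x\notin\{P_\ell,Q_\ell\}$. This identifies the maximizers, and the strict form of (4.1) makes them unique. Finally, (4.2) follows from $C(Q)=0$ and $-B(P)d+C(P)=-A(P)d$. ∎

**THEOREM 4.3 (Exact Convergence Criterion).** *Under Condition 3.1, the following are equivalent.*

*(a) $\rho_\times<1$.*

*(b) $A(P)-B(Q)$ is an M matrix for all $P,Q\in Z$.*

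*(c) There is $w>0$ with $A(P)w>B(Q)w$ for all $P,Q\in Z$.*

*(d) Algorithm 2.2 is globally convergent for every schedule.*

*(e) Algorithm 2.2 is globally convergent for the one-step lag.*

*They imply the bound of Theorem 3.3, and in particular:*

*(f) Algorithm 2.1 is globally convergent.*

*If the splitting is cyclic, then (a)–(f) are all equivalent. When $\rho_\times\ge1$, statement (e), and in the cyclic case (f), fails through a nonconstant periodic orbit. When $\rho_\times>1$, all maximizers along this orbit are unique.*

*Proof.* The equivalence of (a), (b) and (c) follows from (M1), (M2) and Lemma 3.1(b). By (3.1), statement (a) implies the hypothesis of Theorem 3.3, and hence (f). Clearly (d) implies (e).

*(c) implies (d).* By compactness there is $\beta\in(0,1)$ with $B(Q)w\le\beta A(P)w$, and so $\|A(P)^{-1}B(Q)\|_w\le\beta$, for all $P,Q$. The iterates are bounded, because

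$$\|V^{k+1}\|_w\le\beta\max_{j\le k}\|V^j\|_w+\max_Q\|A(Q)^{-1}C(Q)\|_w.$$

Let $\nu_j=\|(D^j)^-\|_w$ for $j\ge-1$. Since $W^k-W^{k-1}$ is the sum of the $D^j$ with $\sigma(k-1)\le j<\sigma(k)$, inequality (2.1) gives

$$\nu_k\le\beta\sum_{j=\sigma(k-1)}^{\sigma(k)-1}\nu_j,\qquad k\ge1.$$

The ranges of summation are disjoint for different $k$. Therefore

$$\sum_{k=1}^n\nu_k\le\beta\Big(\nu_{-1}+\nu_0+\sum_{k=1}^n\nu_k\Big)$$

for every $n$, and $\sum_k\nu_k<\infty$. The sequence $V^k+\big(\sum_{j<k}\nu_j\big)w$ is nondecreasing and bounded. Hence $V^k$ converges, and $W^k$ has the same limit. Since $F(V^k,W^k)=A_kD^k\to0$ and $F$ is continuous, the limit solves (1.1).

*(e) implies (a).* Suppose $\rho_\times\ge1$ and take the data of Lemma 4.2. Start from $V^{-1}=-d$ and $V^0=0$. By (4.2), the one-step lag has the run $0,-d,0,-d,\dots$

*(f) implies (a) for cyclic splittings.* Suppose $\rho_\times\ge1$ and take the same data. Let $U^j$ equal $-d$ on $I_j$ and zero elsewhere. In the rows of $I_i$, both the maximization and the linear solve involve only $V^k$ on $I_i$ and $W^k$ on $I_{i-1}$.

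Take $V^k=W^k=U^j$. Since $p\ge2$, the block $I_{j+1}$ sees the pair $(0,-d)$, the block $I_j$ sees $(-d,0)$, and every other block sees $(0,0)$. By (4.2), the next iterate is $U^{j+1}$. Thus $V^k=U^k$ is a periodic run of Algorithm 2.1. It is not constant, because $d\ne0$.

In both constructions, uniqueness of the maximizers for $\rho_\times>1$ comes from Lemma 4.2. ∎

**REMARK 4.1 (Checking the Criterion).** For finite control sets, (c) holds if and only if there are vectors $w\ge\mathbf e$ and $y$ with

$$[B(x)w]_\ell\le y_\ell\le[A(x)w]_\ell-1\qquad\text{for all }\ell\text{ and }x\in Z_\ell.$$

This is a linear feasibility problem of polynomial size. Once $w$ is known, the implication from (c) to (f), without a rate, can also be deduced from [13] by a diagonal change of variables.

**REMARK 4.2 (The Cycles Attract).** Let the splitting be cyclic, $Z$ finite and $\rho_\times>1$. The maximizers are then constant near each point of the orbit, and by Lemma 3.2 each step contracts small perturbations. So Algorithm 2.1 fails on an open set of initial iterates, under any tie-breaking rule.

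**REMARK 4.3 (Doubling).** Any regular splitting can be doubled, with block rows $A(Q)V_1-B(Q)V_2$ and $A(Q')V_2-B(Q')V_1$. The double is cyclic, and its value of $\rho_\times$ is at least the original one. It satisfies Condition 3.1, by (M1) with the vector $(w,w)$ from Lemma 3.2. Hence every sufficient condition for (f) that is preserved by doubling, as (1.2) for all pairs of controls is, must imply $\rho_\times<1$.

## 5. General Splittings: Hardness.

The scalar example in Remark 3.1 shows that (f) does not imply (a) in general. We now show that an efficiently checkable substitute for (a) should not be expected.

A *P matrix* is a real square matrix whose principal minors are all positive. We use two published results. A matrix $M$ fails to be a P matrix if and only if some $z\ne0$ has $z_i(Mz)_i\le0$ for all $i$ [10]. Deciding whether a rational matrix is a P matrix is coNP-complete [8].

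**THEOREM 5.1 (Hardness).** *Deciding whether Algorithm 2.1 is globally convergent for a given rational splitting that satisfies Condition 3.1 is coNP-hard. This holds even with two controls per row and diagonal $A(Q)$.*

*Proof.* After clearing denominators, let $M$ be an $n\times n$ integer matrix. Put

$$m=\max(1,\|M\|_\infty),\qquad \eta=\frac1{30\,n\,m^n},\qquad\epsilon=\eta^2.$$

We use $2n$ indices $\ell=(i,s)$, with $1\le i\le n$ and $s=\pm1$, and write $\ell'=(i,-s)$. Define

$$H_{(i,s),(j,t)}=(stM_{ij})^+/m,\qquad (Gx)_\ell=\epsilon\big(x_{\ell'}+\eta(Hx)_\ell\big).$$

Then $G\ge0$, $\|H\|_\infty\le1$ and $\|G\|_\infty\le2\epsilon$. For $z\in\mathbb R^n$ set $\hat z_{(i,s)}=sz_i$. We have

$$(H\hat z)_{(i,s)}=s(Mz)_i/m. \tag{5.1}$$

Each row has two controls. Under *continue*, the rows of $A$ and $B$ are those of $I$ and $G$. Under *stop*, they are those of $\epsilon I$ and $0$. All row sums of $A$ and $\mathbb A$ are positive, so Condition 3.1 holds. The construction takes polynomial time. We claim that Algorithm 2.1 is globally convergent if and only if $M$ is a P matrix.

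By translating $V$, we may assume that the data vanish for *stop*. Let $c$ be the data for *continue*, and put $u^k=GV^k+c$. At step $k$, row $\ell$ may

$$\begin{aligned}&\text{continue, giving }V^{k+1}_\ell=u^k_\ell,&&\text{exactly when }u^k_\ell\ge(1-\epsilon)V^k_\ell,\\&\text{stop, giving }V^{k+1}_\ell=0,&&\text{exactly when }u^k_\ell\le(1-\epsilon)V^k_\ell.\end{aligned} \tag{5.2}$$

*Suppose that $M$ is not a P matrix.* Take $z\ne0$ with $z_i(Mz)_i\le0$ for all $i$, and let $X=\hat z^+$ and $Y=\hat z^-$.

Where $\hat z_\ell>0$, set $c_\ell=X_\ell-(GY)_\ell$. At $V^k=Y$ this row continues and produces $X_\ell$. At $V^k=X$, equation (5.1) gives $u^k_\ell=X_\ell+(G\hat z)_\ell\le(1-\epsilon)X_\ell$, so the row may stop and produce $0=Y_\ell$. Where $\hat z_\ell<0$, exchange the roles of $X$ and $Y$. Where $\hat z_\ell=0$, set $c_\ell=-(GX+GY)_\ell$, so that the row may stop at both points. Then $X,Y,X,Y,\dots$ is a nonconvergent run.

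*Suppose that $M$ is a P matrix.* Every run is bounded, since $\|V^{k+1}\|_\infty\le2\epsilon\|V^k\|_\infty+\|c\|_\infty$. The limit of a convergent run solves (1.1). Assume that some run does not converge.

Multiply the run and $c$ by a positive constant so that

$$\max_\ell\big(\limsup_kV^k_\ell-\liminf_kV^k_\ell\big)=\tfrac12. \tag{5.3}$$

After discarding finitely many iterates, we have $\|V^j-V^k\|_\infty\le1$ for all $j,k$, and each row either keeps one control or uses both infinitely often. In particular,

$$\|u^j-u^k\|_\infty\le2\eta^2\le\eta\qquad\text{for all }j,k. \tag{5.4}$$

*Step 1: large decreases propagate backwards.* Say that $\ell$ *falls* at step $k\ge1$ if it continues at step $k-1$ and stops at step $k$. In that case (5.2) gives $u^k_\ell-u^{k-1}_\ell\le-\epsilon u^{k-1}_\ell$, that is,

$$D^{k-1}_{\ell'}+\eta(HD^{k-1})_\ell\le D^k_\ell=-u^{k-1}_\ell. \tag{5.5}$$

Hence $D^{k-1}_{\ell'}\le D^k_\ell+\eta$. Conversely, if $k\ge1$ and $D^k_\ell<-\eta$, then $\ell$ falls at step $k$. Indeed, two successive continuations give $|D^k_\ell|\le\eta$ by (5.4), and a stop at step $k-1$ gives $D^k_\ell\ge0$ by (5.2).

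*Step 2: the run is close to a two-cycle.* Call $i$ *active* if some $\ell=(i,s)$ falls infinitely often and has $u^0_\ell>4\eta$. Fix such an $\ell$ for each active $i$.

If $\ell$ falls at step $k\ge3$, then $D^k_\ell<-3\eta$. By Step 1, $\ell'$ falls at step $k-1$ and $\ell$ falls at step $k-2$. Descending from arbitrarily large $k$, we see that $\ell$ falls at all steps $k\ge2$ of one parity, and $\ell'$ at all those of the other. When $\ell$ falls at step $k\ge3$, applying (5.5) to $\ell$ at step $k$ and to $\ell'$ at step $k+1$ gives

$$u^k_{\ell'}-\eta\le u^{k-1}_\ell\le u^{k-2}_{\ell'}+\eta.$$

By (5.4), the components $\ell$ and $\ell'$ therefore alternate, in opposite phase, between $0$ and values within $3\eta$ of $u^0_\ell$. Set $z_i=\pm u^0_\ell$, with the sign chosen so that $(-1)^ksz_i<0$ when $\ell$ falls at step $k$.

If $i$ is inactive, set $z_i=0$, and let $\ell$ be either of its rows. If $\ell$ keeps one control, then $V^k_\ell$ varies by at most $\eta$ for $k\ge1$. Otherwise $u^0_\ell\le4\eta$. Also some stop is followed by a continuation, so $u^k_\ell\ge0$ for some $k$. By (5.4), $V^k_\ell\in[-\eta,5\eta]$ for $k\ge1$.

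Combining these cases with (5.3) and $\eta\le1/30$, we obtain

$$\|D^k-(-1)^k\hat z\|_\infty\le6\eta\quad\text{for large }k,\qquad\|z\|_\infty\ge\tfrac12-3\eta\ge\tfrac25. \tag{5.6}$$

*Step 3: $M$ nearly reverses the signs of $z$.* Let $i$ be active, and let its row $\ell$ fall at a large step $k$. Add (5.5) for $\ell$ at step $k$ and for $\ell'$ at step $k+1$:

$$\eta\big[(HD^{k-1})_\ell+(HD^k)_{\ell'}\big]\le D^{k+1}_{\ell'}-D^{k-1}_{\ell'}=u^{k-2}_{\ell'}-u^k_{\ell'}\le2\eta^2.$$

By (5.1) and (5.6), each term in the bracket is at least $\operatorname{sgn}(z_i)(Mz)_i/m-6\eta$. Hence

$$\operatorname{sgn}(z_i)(Mz)_i\le7m\eta\qquad\text{whenever }z_i\ne0. \tag{5.7}$$

*Step 4: contradiction.* Let $S$ be the support of $z$, and $M_S$ the corresponding principal submatrix. Let $\Delta$ be diagonal, with $\Delta_i=\big(-(Mz)_i/z_i\big)^+$ for $i\in S$. By (5.7), $\|(M_S+\Delta)z_S\|_\infty\le7m\eta$.

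The principal minors of $M$ are positive integers. With the empty minor equal to one,

$$\det(M_S+\Delta)=\sum_{T\subseteq S}\det(M_{S\setminus T})\prod_{i\in T}\Delta_i\ge\prod_{i\in S}(1+\Delta_i).$$

By Hadamard's inequality, minors of $M$ of order less than $n$ have modulus at most $m^{n-1}$. Expanding in the $\Delta_i$ in the same way, each cofactor of $M_S+\Delta$ has modulus at most $m^{n-1}\prod_{i\in S}(1+\Delta_i)$. Thus $\|(M_S+\Delta)^{-1}\|_\infty\le nm^{n-1}$, and $\|z\|_\infty\le7nm^n\eta=7/30$. This contradicts (5.6). ∎

## 6. Verification of the Criterion.

### 6.1. Penalty Methods and Scaling.

**PROPOSITION 6.1 (Separated Controls).** *Assume Condition 3.1. If, for each $\ell$, row $\ell$ of $A$ or row $\ell$ of $B$ is independent of the control, then $\rho_\times<1$.*

*Proof.* Each row of $A(P)-B(Q)$ is the corresponding row of $\mathbb A(P)$ or of $\mathbb A(Q)$. So this matrix equals $\mathbb A(R)$ for some $R\in Z$, and Theorem 4.3(b) holds. ∎

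This covers the penalty formulations with uncontrolled jumps in [9] and [13, Section 4]. Diagonal dominance is not required.

Next, multiplying row $\ell$ of $(A,B,C)$ by a positive continuous function of $Q_\ell$ changes neither the solution of (1.1) nor the solution of the linear system for a given control. It changes only the choice of control. Such a scaling was used in [13] for American options. A suitable one always exists.

**PROPOSITION 6.2 (Scaling).** *Assume Condition 3.1 and let $\rho_0<\beta<1$. Some scaling of this kind gives $\rho_\times\le\beta$.*

*Proof.* By (M2) and Lemma 3.1(b), there is $w>0$ with $0\le B(Q)w<\beta A(Q)w$ for all $Q$. Divide row $\ell$ by $[A(Q)w]_\ell$. The scaled matrices satisfy $B(Q)w\le\beta\mathbf e=\beta A(P)w$ for all $P,Q$. ∎

### 6.2. Regime Switching: American Options.

We recall the direct control discretization of [13, Section 5.2]. The unknowns $V_{i,j}$ correspond to asset prices $0=S_1<\dots<S_{i_{\max}}$ and regimes $j=1,\dots,K$. Let $\Lambda$ have the transition intensities $\lambda_{jk}\ge0$ off the diagonal and zeros on it, and let $\lambda_j$ be its row sums. The interest rate is $r\ge0$, the timestep is $\Delta\tau$, the timestepping weight is $\theta\in\{1/2,1\}$, and the scaling factor is $\Omega>0$. For $i<i_{\max}$ the two controls are

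$$\begin{aligned}\text{continue:}\quad&[AV]_{i,j}=V_{i,j}-\theta\Delta\tau\,\mathcal L^h_jV_{i,j},&&[BV]_{i,j}=\theta\Delta\tau\sum_{k\ne j}\lambda_{jk}I^h_{i,j,k}V,\\ \text{exercise:}\quad&[AV]_{i,j}=\Omega\Delta\tau\,V_{i,j},&&[BV]_{i,j}=0.\end{aligned}$$

The operator $\mathcal L^h_j$ acts within regime $j$. It has nonnegative offdiagonal entries and row sums $-(r+\lambda_j)$. The interpolant $I^h_{i,j,k}V$ is a convex combination of values in regime $k$. At $S_1=0$ we have $\mathcal L^h_jV_{1,j}=-(r+\lambda_j)V_{1,j}$ and $I^h_{1,j,k}V=V_{1,k}$. At $i_{\max}$, the rows of $A$ and $B$ are those of $I$ and $0$. Condition 3.1 holds because the row sums of $A$ and $\mathbb A$ are positive.

Call the transition graph *cyclic* if the regimes can be divided into $p\ge2$ classes, indexed modulo $p$, so that every transition leads from a class to the preceding one. Every bipartite graph is cyclic. This includes all two-regime models and all birth-death chains.

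**THEOREM 6.3 (Scaling Threshold).** *Let $\omega_j=\min\{\Omega,\ 1/\Delta\tau+\theta(r+\lambda_j)\}$. For the discretization above,*

$$\rho_\times=\theta\,\rho\big(\operatorname{diag}(\omega)^{-1}\Lambda\big). \tag{6.1}$$

*Algorithm 2.1 is globally convergent if this number is less than one. For a cyclic transition graph the converse also holds. If $\theta\Delta\tau\rho(\Lambda)<1$, then $\rho_\times<1$ is equivalent to*

$$\Omega>\theta\rho(\Lambda). \tag{6.2}$$

*Proof.* Let $\beta$ exceed the right side of (6.1). By (M1) and (M2) there is $v>0$ with $\theta(\Lambda v)_j<\beta\omega_jv_j$ for all $j$. Put $w_{i,j}=v_j$. For $i<i_{\max}$ and all $P,Q$,

$$[B(Q)w]_{i,j}\le\theta\Delta\tau(\Lambda v)_j<\beta\Delta\tau\,\omega_jv_j\le\beta[A(P)w]_{i,j}.$$

The inequality $B(Q)w<\beta A(P)w$ also holds at $i_{\max}$. Hence $\rho_\times<\beta$.

For the reverse inequality, note that the rows at $S_1=0$ involve only unknowns at $S_1=0$. In these rows let $Q$ continue, and let $P$ attain the minimum defining $\omega_j$. Then $A(P)^{-1}B(Q)$ is block triangular, with a diagonal block $\theta\operatorname{diag}(\omega)^{-1}\Lambda$. This proves (6.1).

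A cyclic transition graph gives a cyclic splitting, so the convergence statements follow from Theorem 4.3. The last statement follows from $\min(\Omega,1/\Delta\tau)\le\omega_j\le\Omega$ and the monotonicity of the spectral radius of nonnegative matrices. ∎

**REMARK 6.1 (Comparison).** The condition in [13, Lemma 6.2] is $\Omega>\theta\|\Lambda\|_\infty$. For two regimes, (6.2) replaces $\max(\lambda_{12},\lambda_{21})$ by $\sqrt{\lambda_{12}\lambda_{21}}$, which can be smaller by any factor. Necessity refers to arbitrary data and initial iterates, so a particular contract may converge below the threshold.

For every $\Omega>0$ we also have $B(Q)\mathbf e\le\beta_0A(Q)\mathbf e$, where

$$\beta_0=\max_j\frac{\theta\lambda_j\Delta\tau}{1+\theta(r+\lambda_j)\Delta\tau}.$$

By Theorem 3.4, every convergent run has asymptotic rate at most $\beta_0$. This bound is independent of $\Omega$ and of the spatial grid.

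## 7. Examples.

Both examples are computed exactly.

### 7.1. Regime Switching.

Consider the two rows at $S=0$, with $r=0$, $\theta=\Delta\tau=1$, $\lambda_{12}=4$ and $\lambda_{21}=1$. Take exercise data zero and continuation data $(6,0)$. The equations are

$$\max\{6-5V_1+4V_2,\ -\Omega V_1\}=0,\qquad\max\{V_1-2V_2,\ -\Omega V_2\}=0,$$

with solution $(2,1)$. The condition in [13] is $\Omega>4$, while (6.1) gives global convergence exactly for $\Omega>2$.

Let $\Omega\le2$. At $(2,0)$ the first row may exercise, since $-2\Omega\ge-4$, and the second continues. The next iterate is $(0,1)$. There the first row continues, and the second may exercise, since $-\Omega\ge-2$. This returns to $(2,0)$. For $\Omega<2$ all these choices are forced.

### 7.2. The Sign Condition.

Take $N=2$ and the following rows.

| row | control | row of $A$ | row of $B$ | $C$ |
|---|---|---|---|---|
| 1 | 0 | $(10,-1)$ | $(0,-1)$ | $0$ |
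| 1 | 1 | $(5/4,0)$ | $(0,0)$ | $-25$ |
| 2 | 0 | $(-10,10)$ | $(0,1)$ | $270$ |
| 2 | 1 | $(0,5/4)$ | $(0,0)$ | $0$ |

Each $\mathbb A(Q)$ is a lower triangular Z matrix with positive diagonal, and hence an M matrix. The four matrices $A(P)$ are M matrices, with inverses

$$\frac1{90}\begin{pmatrix}10&1\\10&10\end{pmatrix},\quad\begin{pmatrix}1/10&2/25\\0&4/5\end{pmatrix},\quad\begin{pmatrix}4/5&0\\4/5&1/10\end{pmatrix},\quad\begin{pmatrix}4/5&0\\0&4/5\end{pmatrix}.$$

All these entries lie in $[0,4/5]$. The first column of $B(Q)$ vanishes, and the second is $(-\chi_1,\chi_2)'$ with $\chi_1,\chi_2\in\{0,1\}$. Thus (1.2) holds for all pairs of controls with $C_1=4/5$. Nevertheless Algorithm 2.1 cycles:

| $V^k$ | row 1 objective (controls 0, 1) | row 2 objective (controls 0, 1) | $Q^k$ | $V^{k+1}$ |
|---|---|---|---|---|
| $(3,30)$ | $-30,\ -28.75$ | $30,\ -37.5$ | $(1,0)$ | $(-20,10)$ |
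| $(-20,10)$ | $200,\ 0$ | $-20,\ -12.5$ | $(0,1)$ | $(-1,0)$ |
| $(-1,0)$ | $10,\ -23.75$ | $260,\ 0$ | $(0,0)$ | $(3,30)$ |

So [13, Theorem 3.4] must be read with a sign hypothesis such as (ii′). The applications in [13] have $B\ge0$ and are unaffected.

## 8. Conclusion.

For regular splittings of M matrices, fixed point-policy iteration always converges locally. It converges globally at a geometric rate when $\hat\rho<1$, which a row scaling can always arrange.

The M matrix property of all mixed matrices $A(P)-B(Q)$ is necessary and sufficient for global convergence when the splitting is cyclic, and for every regular splitting when the explicit term is lagged by one step. In particular, a lower bound on the direct control scaling factor is really needed, and we have found its exact value for cyclic transition graphs. For the unlagged iteration with a general splitting we give only a sufficient condition, and the exact decision problem is coNP-hard.
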